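\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharing the Savings of Renewable Energy Communities through Monotone and Nearly Stable Distribution Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a renewable energy community can recover its optimal day-ahead cost so that no member pays more for declaring more flexibility (monotonicity) and no coalition gains by leaving (stability). These requirements conflict, and we measure by how much. Members face peak and quadratic grid tariffs, and a departing coalition keeps its pro rata share of the grid. We assume a public bound on each member's stake, that is, on what she can gain from internal prices. We propose a distribution key which averages over a Gibbs distribution of prices. It is exactly balanced, individually rational and monotone. With $T$ time steps, no coalition gains in total more than the sum of the $T$ largest stake bounds (twice this sum for nonconvex devices), whatever the number $N$ of members. For equal bounds, $T\geqslant2$ and $N\geqslant5(T-1)$, this guarantee is optimal up to a constant factor among all monotone cost-recovering rules. The Shapley value, in comparison, can leave a gain of order $\sqrt N$. When only connection capacities and the price range are bounded, and devices are convex, the best possible guarantee grows as $T^{3/2}$, up to a factor of order $\sqrt{\ln N}$ (for $T\geqslant6$ and $N\geqslant2T$).
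\end{abstract}

\section{Introduction}
European law lets consumers and prosumers form Renewable Energy Communities (RECs) and exchange the electricity they produce. A REC lowers its costs by moving appliances and batteries towards the hours of local surplus. It relies for this on two voluntary acts: members must reveal their flexibility, and they must choose to stay. Both depend on how the common bill is divided.

Several billings have been compared in the literature. Building on \cite{Hupez}, Sadoine, De Gr\`eve and Brihaye \cite{SDB} study three of them in a day-ahead model with a local pool, peak tariffs and a quadratic grid cost. Their two proportional billings, [Net] and [VCG], make the social optimum an equilibrium, but they observe that [Net] gives little individual reward for flexibility. Their continuous billing [CP] rewards it better and loses some efficiency. Explicit rewards for flexibility are considered in \cite{Stegen}. Other works ask for bills in the \emph{core}, so that no coalition prefers to leave. The nucleolus \cite{Han,Gonzalez} and market-clearing prices \cite{AT} achieve this, in line with the theory of market games \cite{SS1}, while the Shapley value may not \cite{Gonzalez}.

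Cooperative game theory shows that such stability has a cost. No core selection is monotone in the players' contributions \cite{Young,HC}, and competitive allocations can be manipulated by withholding endowments \cite{Post}. Closest to our question, Huang \textit{et al.} \cite{Huang} show that core selections in max-flow games reward the under-reporting of capacities. In a REC, a member who hides flexible demand can create a surplus and drive the internal price down. The Shapley value is immune to this, and its instability \emph{per member} vanishes in large games \cite{WZ}. The total gain of a departing coalition can nevertheless grow without bound, as the glove market of \cite{SS2} shows. To our knowledge, no monotone rule was known for which this total stays bounded.

We construct such a rule and show that its guarantee is optimal in order. We make three contributions.
\begin{enumerate}
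\item We introduce the \emph{Gibbs key}. Given public bounds on the members' stakes, it is balanced, individually rational and monotone. With convex devices, no coalition gains more than the sum of the $T$ largest bounds. With nonconvex devices, this guarantee is doubled (Theorem \ref{main}).
\item We prove a lower bound for all monotone cost-recovering rules, using only the devices of \cite{SDB}. For equal stake bounds $B$, $T\geqslant2$ and $N\geqslant5(T-1)$, the best guarantee with convex devices lies between $(T-1)B/24$ and $TB$ (Theorem \ref{lower}).
\item We treat the case where only connection capacities and the price range are bounded. For convex devices, $T\geqslant6$ and $N\geqslant2T$, the best guarantee is of order $T^{3/2}$, up to a factor $O(\sqrt{\ln N})$. The lower bound uses a peak tariff proportional to $T$ (Theorem \ref{cap}).
\end{enumerate}

Our price distribution is the exponential mechanism of McSherry and Talwar \cite{MT}, and Theorem \ref{cap} uses its regularized form \cite{GLL}. Privacy arguments make the gain from a manipulation small. Here the gain from withholding is never positive, and the budget is exactly balanced.

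Section \ref{frame} describes the community, and Section \ref{problem} the allocation problem and the key. Section \ref{analysis} contains the theorems, with the longer proofs in two appendices. Section \ref{results} compares billings on an example, and Section \ref{concl} concludes.

\section{Community Framework}\label{frame}
We use the model of \cite{SDB}, written in terms of net loads. For $a\in\R$, let $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. For a vector $x$ indexed by members, let $x(S)=\sum_{i\in S}x_i$.

\subsection{Prosumer Profile}
The members are $\N=\{1,\dots,N\}$ and the time steps, of duration $\Delta t$, are $\T=\{1,\dots,T\}$. Member $i$ has a public connection capacity $\ell_i>0$. She declares a nonempty compact set $\Omega_i\subseteq[-\ell_i,\ell_i]^T$ of net load profiles $l_i$ that she accepts to follow.

In \cite{SDB}, this set is a polytope generated by a base load, local generation, a battery, and appliances that each need a given energy within a consented set of time steps. Consenting to more time steps, or adding storage, enlarges $\Omega_i$. We also allow nonconvex sets, which arise with uninterruptible appliances.

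\subsection{Cost Structure}
Energy is bought and sold at prices $\lambda^t_{imp},\lambda^t_{exp}$ on the retail market, and at prices $\lambda^t_{iloc}\geqslant\lambda^t_{eloc}$ on the pool. The upstream grid tariff is $\alpha\geqslant0$ and the peak tariff is $\beta\geqslant0$. Put $a^t_+=\lambda^t_{imp}-\lambda^t_{iloc}$ and $a^t_-=\lambda^t_{eloc}-\lambda^t_{exp}$. Each kWh exchanged on the pool saves $a^t_++a^t_-$, which we assume nonnegative. It is then optimal to exchange as much as possible. With $L=\sum_il_i$, the total cost is $f(l)=\sum_i\varphi(l_i)+\Gamma(L)$, where
\begin{align*}
\varphi(l_i)&=\sum_{t}\big(\lambda^t_{iloc}\,l_i^{t+}-\lambda^t_{eloc}\,l_i^{t-}\big)+\beta\max_t \frac{l_i^{t+}}{\Delta t},\\
\Gamma(L)&=\sum_t\big(a^t_+L^{t+}+a^t_-L^{t-}+\alpha (L^t)^2\big).
\end{align*}
Both functions are convex. This is design D2 of \cite{SDB}. Design D1 is the case where pool prices equal retail prices.

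Let $\Lambda=\sum_i\ell_i$. The marginal costs of $\Gamma$ on $[-\Lambda,\Lambda]^T$ fill the box of \emph{internal prices}
\[
\Pi=\prod_{t}\big[-a^t_--2\alpha\Lambda,\ a^t_++2\alpha\Lambda\big].
\]
We assume that its widths $W^t=a^t_++a^t_-+4\alpha\Lambda$ are positive. On $\Pi$, the convex conjugate of $\Gamma$ is $\Gamma^*(p)=\sum_t\operatorname{dist}(p^t,[-a^t_-,a^t_+])^2/(4\alpha)$, read as $0$ if $\alpha=0$. Hence
\begin{equation}\label{fenchel}
\Gamma(y)=\max_{p\in\Pi}\ \big(p\cdot y-\Gamma^*(p)\big),\qquad y\in[-\Lambda,\Lambda]^T.
\end{equation}

\section{Day-Ahead Cost Allocation Problem}\label{problem}
\subsection{Coalitions and Billing Rules}
Coalitions are not modeled in \cite{SDB}, so we must say what a departing group pays. We let each member keep the share $\omega_i=\ell_i/\Lambda$ of the upstream grid. A coalition $S\neq\emptyset$ then pays
\begin{equation}\label{coal}
C(S)=\min_{l_i\in\Omega_i,\ i\in S}\ \sum_{i\in S}\varphi(l_i)+\omega(S)\,\Gamma\Big(\frac{\sum_{i\in S}l_i}{\omega(S)}\Big).
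\end{equation}
The shares only replace $\alpha$ by $\alpha/\omega(S)$. Without them, two identical halves of a REC would halve the grid cost just by separating. The social optimum is $C(\N)$, the stand-alone costs are $c_i=C(\{i\})$, and the savings of $S$ are $v(S)=c(S)-C(S)$. We set $C(\emptyset)=0$.

\begin{defi}
A \emph{billing rule} maps the declarations $(\Omega_i)_{i\in\N}$ to bills $b\in\R^N$. It is
\begin{itemize}
\item \textbf{cost-recovering} if $b(\N)\geqslant C(\N)$, and \textbf{balanced} if equality holds;
\item \textbf{individually rational} if $b_i\leqslant c_i$ for all $i$;
\item \textbf{monotone} if enlarging $\Omega_i$, with the other declarations fixed, never increases $b_i$.
\end{itemize}
Its \textbf{excess} at a profile of declarations is $\max_{S\subseteq\N}\,(b(S)-C(S))$.
\end{defi}

Balanced bills are in the core exactly when the excess is zero. The excess is the total gain of a coalition, not a gain per member. Under a monotone rule, declaring all of one's flexibility is a dominant strategy among the declarations one can honor. Declaring flexibility that one does not have is outside our model.

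\subsection{The Gibbs Key}
The gain of member $i$ at the internal price $p\in\Pi$ is
\[
g_i(p)=\max_{l_i\in\Omega_i}u_i(l_i,p),\qquad u_i(l_i,p)=c_i-\varphi(l_i)-p\cdot l_i+\omega_i\Gamma^*(p).
\]
It depends on no other declaration than hers. Her \emph{stake} is $\max_\Pi g_i$.

Stakes are bounded by physical data. Take $l_i\in\Omega_i$ and $y=l_i/\omega_i$, so that $c_i\leqslant\varphi(l_i)+\omega_i\Gamma(y)$. Write $p^t=\pi^t+\sigma^t$, where $\pi^t$ is the projection of $p^t$ on $[-a^t_-,a^t_+]$ and $|\sigma^t|\leqslant2\alpha\Lambda$. Then
\begin{align}
u_i(l_i,p)&\leqslant\omega_i\sum_t\Big(a^t_+y^{t+}+a^t_-y^{t-}-\pi^ty^t+\frac{(2\alpha y^t-\sigma^t)^2}{4\alpha}\Big)\notag\\
&\leqslant\sum_t\big((a^t_++a^t_-)|l_i^t|+4\alpha\Lambda\ell_i\big)\leqslant\ell_i\sum_tW^t,\label{stake}
\end{align}
where the fraction is absent if $\alpha=0$. This bound does not grow with $N$ as long as the largest marginal grid price $2\alpha\Lambda$ does not. For $\alpha=0$, a cap on the daily energy through the meter also bounds the stake.

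We fix public numbers $B_1\geqslant\dots\geqslant B_N>0$ before the declarations are made. We call $\Omega_i$ \emph{admissible} if its stake is at most $B_i$. By \eqref{stake}, every declaration is admissible when $B_i=\ell_i\sum_tW^t$. Set
\[
D=\sum_{i\leqslant\min(N,T)}B_i,\qquad \tau=B_{\min(N,T)},\qquad\tau_i=\max(B_i,\tau).
\]

\textbf{Gibbs billing [Gibbs].} Let $\mu$ be the probability on $\Pi$ with density proportional to $\exp(-\sum_jg_j(p)/\tau_j)$. The claims, keys and bills are
\begin{equation}\label{key}
x_i=\E_\mu\, g_i,\qquad K_i=\frac{x_i}{x(\N)},\qquad b_i=c_i-K_i\,v(\N),
\end{equation}
with $K_i=1/N$ if $x(\N)=0$.

Once the keys are fixed, any schedule $l$ can be billed by $b_i(l)=c_i-K_i\,(c(\N)-f(l))$. Each bill is nondecreasing in $f$. As with [Net] and [VCG], every social optimum is thus a Nash equilibrium of the scheduling game.

\section{Analysis and Resolution}\label{analysis}
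We first study the Gibbs key, and then the limits that apply to all monotone rules.

\subsection{Guarantees of the Gibbs Key}
\subsubsection{Key Analysis}

\begin{thm}\label{main}
On admissible declarations, [Gibbs] has the following properties.
\begin{enumerate}
\item It is balanced, individually rational and monotone.
\item If all the $\Omega_i$ are convex, its excess is at most $D$, and every coalition $S$ receives savings
\[
c(S)-b(S)\geqslant\frac{v(\N)}{v(\N)+D}\,v(S).
\]
\item Without convexity, item 2 holds with $2D$ in place of $D$.
\end{enumerate}
\end{thm}

With bounded stakes and a fixed horizon, the incentive to leave is therefore bounded independently of $N$. If the savings $v(\N)$ grow linearly in $N$, every coalition receives a fraction $1-O(1/N)$ of what it could save alone.

By \eqref{fenchel} and \eqref{coal},
\begin{equation}\label{maxmin}
v(S)=\max_{l_i\in\Omega_i,\ i\in S}\ \min_{p\in\Pi}\ \sum_{i\in S}u_i(l_i,p).
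\end{equation}
The proof uses four consequences of this formula.
\begin{itemize}
\item[\textbf{P1)}] \emph{Each $g_i$ is continuous, convex and nonnegative, and $v(S)\geqslant0$.}
\item[\textbf{P2)}] \emph{$v(S)\leqslant\sum_{i\in S}g_i(p)$ for all $S$ and all $p\in\Pi$.}
\item[\textbf{P3)}] \emph{If the $\Omega_i$ are convex, $v(S)=\min_\Pi\sum_{i\in S}g_i$.}
\item[\textbf{P4)}] \emph{Let $\Omega_i$ be enlarged, and mark the new quantities by primes. Then $\delta=c_i-c_i'\geqslant0$, $g_i'\geqslant g_i-\delta$, and $v'(S)\geqslant v(S)-\delta$ for all $S$.}
\end{itemize}
For \textbf{P1}, $g_i$ is a maximum of functions convex in $p$, and a stand-alone optimum $l_i^0$ satisfies $u_i(l_i^0,p)\geqslant0$ for all $p$, since $v(\{i\})=0$. Property \textbf{P2} is immediate. Property \textbf{P3} is the minimax theorem, as $u_i$ is continuous, concave in $l_i$ and convex in $p$. Property \textbf{P4} holds because the optimizations run over larger sets.

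We also need two lemmas. The first is due to Kalai and Vempala \cite{KV} for linear functions and is known for convex ones \cite{dKL}. We include a proof.

\begin{lemma}\label{kv}
Let $F$ be continuous and convex on $\Pi$. Under the density proportional to $e^{-F}$, we have $\E F\leqslant\min F+T$.
\end{lemma}
\begin{proof}
After translations, $\min F=F(0)=0$ with $0\in\Pi$. Let $Z(s)=\int_\Pi e^{-sF}$. For $0<s<1$ we have $s\Pi\subseteq\Pi$ and $F(sp)\leqslant sF(p)$, so $Z(1)\geqslant s^TZ(s)$. Jensen's inequality gives $e^{(1-s)\E F}\leqslant Z(s)/Z(1)\leqslant s^{-T}$. Take logarithms, divide by $1-s$, and let $s\to1$.
\end{proof}

\begin{lemma}\label{alg}
If $0\leqslant\delta<\min(x,v)$ and $\max(x,v)\leqslant y$, then
\[
\frac{(x-\delta)(v-\delta)}{y-\delta}\geqslant\frac{xv}{y}-\delta.
\]
\end{lemma}
\begin{proof}
The difference of the two sides is $\delta(y-x)(y-v)/(y(y-\delta))$.
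\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $v=v(\N)$ and $G=\sum_jg_j$. Averaging \textbf{P2} over $\mu$ gives
\begin{equation}\label{cover}
x(S)\geqslant v(S)\quad\text{for all }S.
\end{equation}

\emph{Item 1.} The keys are nonnegative and sum to one, and $v\geqslant0$. This gives balance and individual rationality.

Now let member $i$ enlarge her declaration, both declarations being admissible, and let $\delta$ be as in \textbf{P4}. We must show that $K_i'v'\geqslant K_iv-\delta$. This is clear if $\delta\geqslant K_iv$. Otherwise $\delta<K_iv\leqslant\min(x_i,v)$, since $v\leqslant x(\N)$.

Let $m(dp)=\exp(-\sum_{j\neq i}g_j/\tau_j)\,dp$, which does not depend on $\Omega_i$. For a continuous function $h$ on $\Pi$, put
\[
A(h)=\int h\,e^{-h/\tau_i}\,dm,\qquad Q(h)=\int\Big(\sum_{j\neq i}g_j\Big)e^{-h/\tau_i}\,dm .
\]
Then $K_i=A(g_i)/(A(g_i)+Q(g_i))$. The function $s\mapsto se^{-s/\tau_i}$ is increasing on $(-\infty,\tau_i]$, and $s\mapsto e^{-s/\tau_i}$ is decreasing. We have $g_i-\delta\leqslant g_i'\leqslant\tau_i$. With $Z=e^{\delta/\tau_i}\int e^{-g_i/\tau_i}dm$, it follows that
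\begin{align*}
A(g_i')&\geqslant A(g_i-\delta)=Z\,(x_i-\delta)>0,\\
0\leqslant Q(g_i')&\leqslant Q(g_i-\delta)=Z\,(x(\N)-x_i).
\end{align*}
Hence $K_i'\geqslant(x_i-\delta)/(x(\N)-\delta)$. Since $v'\geqslant v-\delta>0$, Lemma \ref{alg} with $y=x(\N)$ gives $K_i'v'\geqslant K_iv-\delta$.

\emph{Item 2.} We claim that, with or without convexity of the $\Omega_i$,
\begin{equation}\label{budget}
x(\N)\leqslant\min_\Pi G+D.
\end{equation}
If $N\leqslant T$, this follows from $0\leqslant G\leqslant D$. Otherwise let $F=\sum_jg_j/\tau_j$. Then
\[
0\leqslant G-\tau F=\sum_j(1-\tau/\tau_j)\,g_j\leqslant\sum_j(B_j-\tau)^+=D-T\tau.
\]
Lemma \ref{kv} gives $\tau\E_\mu F\leqslant\min G+T\tau$, and \eqref{budget} follows.

In the convex case, \textbf{P3} yields $x(\N)\leqslant v+D$. If $x(\N)=0$, all savings vanish by \eqref{cover}. Otherwise $S$ receives $x(S)v/x(\N)\geqslant v(S)v/(v+D)$, and
\[
b(S)-C(S)=v(S)-\frac{x(S)\,v}{x(\N)}\leqslant x(S)\Big(1-\frac{v}{x(\N)}\Big)\leqslant x(\N)-v\leqslant D.
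\]

\emph{Item 3.} By \eqref{budget}, it suffices to show $\min G\leqslant v+D$. This is the classical duality gap estimate of \cite{AE}. It rests on the Shapley--Folkman lemma \cite{Starr}: a point of $\sum_i\operatorname{conv}R_i\subseteq\R^T$ is a sum of points of the sets $\operatorname{conv}R_i$, of which all but at most $T$ lie in $R_i$.

Extend $u_i(\cdot,p)$ affinely to the convex hull of $\{(l_i,\varphi(l_i)):l_i\in\Omega_i\}$. On these hulls, $\sum_iu_i$ has a saddle point with value $\min G$. Let $p^*$ be its price and $R_i=\arg\max_{\Omega_i}u_i(\cdot,p^*)$. The load of member $i$ at the saddle point is a convex combination of points of $R_i$. On such combinations the extended $u_i$ equals
\[
\tilde u_i(l_i,p)=g_i(p^*)+(p^*-p)\cdot l_i+\omega_i\big(\Gamma^*(p)-\Gamma^*(p^*)\big).
\]
Thus $\sum_i\tilde u_i(l_i,p)\geqslant\min G$ for all $p$, and this sum depends on the loads only through $\sum_il_i$. We may therefore assume $l_i\in R_i$ for all but at most $T$ members. For each exceptional member, $\tilde u_i(l_i,p)\leqslant g_i(p)\leqslant B_i$. Replace her load by $l_i^0$, for which $u_i\geqslant0$. The resulting schedule is feasible, and \eqref{maxmin} gives $v\geqslant\min G-D$.
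\end{proof}

\begin{rem}
Items 1 and 2 use only \textbf{P1}--\textbf{P4} and the stake bounds. They hold for any transferable-utility market that has these properties on a convex body of prices in $\R^T$.
\end{rem}

\begin{rem}
Suppose $B_i=B$ for all $i$, and use $\tau_i=kB$ instead. The proof of item 1 then applies to the sum of the gains of up to $k$ members. No such group can lower its total bill by withholding flexibility jointly. For convex declarations, Lemma \ref{kv} bounds the excess by $kTB$.
\end{rem}

\subsubsection{Key Computation}
The key requires no coalition cost other than the $c_i$ and $C(\N)$. With the devices of \cite{SDB}, member $i$ evaluates $g_i(p)$ by solving one linear program on her own data. The density of $\mu$ is log-concave in dimension $T$, so standard polynomial-time samplers apply \cite{LV}.

\begin{algorithm}[H]
\caption{Gibbs billing}
\begin{algorithmic}
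\STATE Each member computes $c_i$, and the community computes $C(\N)$.
\STATE The community manager samples prices from $\mu$. At each queried price $p$, member $i$ returns $g_i(p)$.
\STATE The manager estimates $x_i$ by the sample mean of $g_i$ and applies \eqref{key}.
\end{algorithmic}
\end{algorithm}

The sampled bills are exactly balanced and individually rational. Monotonicity and the excess bound hold up to the integration error.

\subsection{Limits of Monotone Rules}
\subsubsection{Bounded Stakes}

\begin{thm}\label{lower}
Let $T\geqslant2$, $N\geqslant5$, $B_1\geqslant\dots\geqslant B_N>0$ and $k=\min(T-1,\lfloor N/5\rfloor)$. There are capacities and flat tariffs, with $\alpha=\beta=0$, for which every monotone cost-recovering rule has excess at least
\[
\frac1{24}\sum_{j=1}^kB_{5j}\ \geqslant\ \frac{D-B_1-B_2-B_3-B_4}{120}
\]
at some admissible profile. This profile uses only base loads, generation and the modular appliances of \cite{SDB}.
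\end{thm}

The rule need not be individually rational, continuous or anonymous. For equal bounds $B$ and $N\geqslant5(T-1)$, the theorem gives $(T-1)B/24$, against $TB$ for [Gibbs]. The proof is in Appendix \ref{appA}.

\subsubsection{Bounded Connection Capacities}
A community manager may know only that $\ell_i\leqslant\ell$ and $W^t\leqslant W$. By \eqref{stake}, Theorem \ref{main} then bounds the excess by $\ell WT^2$ for convex declarations. The members in Theorem \ref{lower} trade in a single time step, so that construction only forces an excess of order $\ell WT$. The correct exponent lies in between.

\begin{thm}\label{cap}
Consider convex declarations, with $\ell_i\leqslant\ell$ and $W^t\leqslant W$ for all $i$ and $t$.
\begin{enumerate}
\item For $N\geqslant2$, there is a balanced, individually rational and monotone rule whose excess is at most $8\,\ell W\,T^{3/2}\sqrt{\ln N}$.
\item For $T\geqslant6$ and $N\geqslant2T$, take $\ell_i=\ell$. There are flat energy tariffs, with $\alpha=0$ and a peak tariff $\beta$ of order $WT\Delta t$, for which every monotone cost-recovering rule has excess at least $10^{-3}\,\ell W\,(T/6)^{3/2}$ at some profile. This profile uses only the devices of \cite{SDB}.
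\end{enumerate}
\end{thm}

For item 1, we lower the parameter $\tau$ to the typical fluctuation of a member's gain. We then credit each member with the little she could still obtain by withholding. For item 2, the peak tariff makes load shifts in different time steps complementary: once the higher peak is paid for, it can be used in all of them. Members then trade overlapping bundles of time steps. Item 2 is proved in Appendix \ref{appA} and item 1 in Appendix \ref{appB}.

\section{Results and discussion}\label{results}
\subsection{Use case}
We compare the billings on a case that can be solved by hand, the glove market of \cite{SS2}. There is one time step, with $\alpha=\beta=0$ and $a_++a_-=1$. We assume $a_->0$, $\lambda_{exp}>0$ and $\lambda_{iloc}>\lambda_{eloc}$. There are $n$ consumers and $n+r$ producers of one kWh each. A coalition saves the smaller of its numbers of consumers and producers, and all stakes equal $1$.

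\subsection{Results}
Table \ref{tab} gives the largest excess over $0\leqslant r\leqslant n$.

\begin{table}[h]
\centering
\caption{Worst excess on the use case}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
[Net], [VCG] & [CP] & Shapley value & [Gibbs]\\ \hline
$\Omega(N)$ & $\Omega(N)$ & $\Omega(\sqrt N)$ & less than $1$\\ \hline
\end{tabular}
\end{table}

The billings [Net] and [VCG] charge each member a nonnegative fraction of the total cost, which is positive when $r=0$. The producers then gain at least $n\lambda_{exp}$ by leaving.

Under [CP], a producer saves $a_-$ per kWh sold on the pool. At a social optimum, the $r$ producers who sell the most save at least $a_-rn/(n+r)$ together. The other members can achieve the full savings $n$ without them. For $r=n$, the excess is at least $a_-n/2$.

Under the Shapley value, a producer saves
\[
\int_0^1\Pr\big[\mathrm{Bin}(n,s)>\mathrm{Bin}(n+r-1,s)\big]\,ds,
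\]
with independent binomial variables. For $r=\lfloor\sqrt n\rfloor$, this tends to a positive constant by the central limit theorem and dominated convergence. Excluding $r$ producers then yields a gain of order $\sqrt N$.

Under [Gibbs], put $\pi=p+a_-\in[0,1]$. A producer gains $\pi$, a consumer gains $1-\pi$, and $\mu$ has density proportional to $e^{-r\pi}$. The excess is zero for $r=0$. For $r\geqslant1$, it is at most
\[
x(\N)-v(\N)=r\,\E_\mu\pi=1-\frac{r}{e^r-1}<1.
\]
The market-clearing value of $\pi$ drops to zero as soon as there is a surplus, which is what makes withholding profitable. Its Gibbs average decays like $1/r$. The surplus producers thus receive less than one stake in total.

\section{Conclusion}\label{concl}
This paper measured how much stability a REC must give up so that declaring flexibility is never penalized. With convex devices and bounded stakes, the Gibbs key limits the excess to the sum of the $T$ largest stake bounds, whatever the size of the community. For equal bounds and large communities, no monotone cost-recovering rule does better by more than a constant factor in the worst case. With bounds on connection capacities and prices only, the worst case grows as $T^{3/2}$, up to a factor $O(\sqrt{\ln N})$.

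These guarantees are most informative when members far outnumber time steps, and we have not tested the key on measured data. We leave open whether the logarithmic factor can be removed, and whether the exponent $3/2$ drops in the absence of peak tariffs.

\appendix
\section{Lower Bounds}\label{appA}
\subsection{A Family of Test Communities}
Take $\alpha=0$, flat tariffs, and units in which $\Delta t=1$ and $a_++a_-=1$. The time steps are divided into day steps and night steps, and nobody generates at night. There are $k$ groups of five members, and any other member has zero load. Group $j$ has a size $s_j>0$ and a nonempty set $\T_j$ of day steps. The sets $\T_j$ may overlap. Each group is a variant of the example in \cite[Sec.~2.2]{Huang}, and consists of
\begin{itemize}
\item three \emph{sellers}, each generating $s_j$ at every step of $\T_j$;
\item a \emph{small buyer}, with base load $s_j$ at every step of $\T_j$;
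\item a \emph{large buyer}, with the same base load and, for each $t\in\T_j$, two appliances needing energy $s_j$ each.
\end{itemize}
The two appliances attached to $t$ may run at night steps $t'$ and $t''$ respectively. In the \emph{narrow} declaration these are their only options. In the \emph{wide} declaration they may also run at step $t$. If $\beta>0$, all the steps $t',t''$ are distinct. If $\beta=0$, they may coincide.

The large buyer thus moves $s_jy_j^t$ to each step $t\in\T_j$, with $y_j^t\in[0,2]$ if wide and $y_j^t=0$ if narrow. This leaves her retail energy cost unchanged and adds $\beta s_j\max_ty_j^t$ to her peak cost. Her stand-alone cost is therefore the same under both declarations, and
\begin{equation}\label{testv}
v(S)=\max_y\ \sum_t\min\big(\text{demand}_S^t,\ \text{supply}_S^t\big)-\beta\sum_js_j\max_ty_j^t,
\end{equation}
where $y_j=0$ if the large buyer of group $j$ is not in $S$.

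Let $\xi_1,\dots,\xi_k\in\{0,1\}$ be independent with $\Pr[\xi_j=1]=1/4$. Large buyer $j$ is narrow if $\xi_j=1$ and wide otherwise.

\begin{lemma}\label{test}
For each day step $t$, let $q^t\in[0,1]$ be any function of $\xi$, and put $\rho_j=\sum_{t\in\T_j}q^t-\beta$. Every monotone cost-recovering rule has, for some $\xi$, an excess of at least
\[
\frac12\sum_js_j\,\E\big[\xi_j\rho_j-(1-\xi_j)|\rho_j|\big].
\]
\end{lemma}

\begin{proof}
Given $\xi$, we draw a coalition $S$ independently in each group, as follows. Sellers are chosen uniformly among the three.
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
State & Members of the group in $S$ & Probability\\ \hline
narrow & large buyer, one seller & $1/2$\\
 & both buyers, two sellers & $1/2$\\ \hline
wide & large buyer, three sellers & $1/3$\\
 & small buyer, one seller & $1/2$\\
 & nobody & $1/6$\\ \hline
\end{tabular}
\end{center}
Members with zero load join with probability $1/2$.

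Let $z_i=c_i-b_i$. Given $\xi$, every member other than a large buyer is in $S$ with probability $1/2$. For a large buyer $i$, fix the states of the other groups, and let $z_i^{\rm n}$ and $z_i^{\rm w}$ be her savings when narrow and wide. Monotonicity gives $z_i^{\rm n}\leqslant z_i^{\rm w}$. Her expected contribution to $z(S)$ is
\[
\tfrac14z_i^{\rm n}+\tfrac14z_i^{\rm w}\leqslant\tfrac12\big(\tfrac14z_i^{\rm n}+\tfrac34z_i^{\rm w}\big).
\]
Hence $\E z(S)\leqslant\frac12\E z(\N)\leqslant\frac12\E v(\N)$, by cost recovery. Since $b(S)-C(S)=v(S)-z(S)$, the excess is at least $\E v(S)-\frac12\E v(\N)$ for some $\xi$.

To bound $v(S)$ from below, let each wide large buyer in $S$ choose $y_j^t=2$. Demand then equals supply within each group. A group has on average $3/2$ sellers in $S$, and it has a wide large buyer in $S$ with probability $1/4$. By \eqref{testv},
\[
\E v(S)\geqslant\tfrac12\sum_js_j\big(3|\T_j|-\beta\big).
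\]

To bound $v(\N)$ from above, use $\min(d,s)\leqslant q^td+(1-q^t)s$ at each day step in \eqref{testv}. The sellers of group $j$ contribute $3s_j(|\T_j|-\beta-\rho_j)$, and its base loads contribute $2s_j(\beta+\rho_j)$. Since $q\geqslant0$, the shifted load contributes at most $2s_j(1-\xi_j)\rho_j^+$, net of its peak cost. Therefore
\[
v(\N)\leqslant\sum_js_j\big(3|\T_j|-\beta-\xi_j\rho_j+(1-\xi_j)|\rho_j|\big).
\]
The two bounds give the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Take $\beta=0$, $\ell_i=B_i$, $\T_j=\{j\}$ for $j\leqslant k$, and step $T$ as the only night step in use. Group $j$ consists of members $5j-4,\dots,5j$, with $s_j=B_{5j}/3$. At most $3s_j$ passes through the meter of each of them, so their declarations are admissible by \eqref{stake}.

With $q^j=\xi_j$, Lemma \ref{test} gives an excess of at least $\sum_js_j/8=\sum_jB_{5j}/24$. The second inequality of the theorem holds because $B_{5j}\geqslant B_i$ for $5j\leqslant i\leqslant5j+4$, and $5k+4\geqslant\min(N,T)$. \qed

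\subsection{Proof of Theorem \ref{cap}, Item 2}
Choose the monetary unit so that $W=1$. Let $n$ be the largest power of $2$ with $3n\leqslant T$. Then $n\geqslant2$ and $n>T/6$. We use $n$ day steps, $2n$ night steps, and $k=n-1$ groups with $s_j=\ell/3$. All loads respect the capacity $\ell$, and $5k\leqslant N$.

Take an $n\times n$ Hadamard matrix whose rows are the all-ones vector $\mathbf 1$ and $h_1,\dots,h_{n-1}\in\{\pm1\}^n$. These rows are orthogonal. Set
\[
\T_j=\{t:h_j^t=1\},\qquad R=\frac{\sqrt n}{10},\qquad\beta=\frac{n-R}{4}.
\]

We now choose $q$. Let $\eta_j=\xi_j-\frac14$ and $w=\frac{2R}{n}\sum_j\eta_jh_j$. Let $\hat w$ be $w$ with each coordinate clipped to $[-\frac14,\frac14]$, and let $r=w-\hat w$. Define
\[
q^t=\frac12+\hat w^t-\frac1n\sum_{s=1}^n\hat w^{s}\in[0,1].
\]
Then $\mathbf 1\cdot q=n/2$ and $h_j\cdot q=2R\eta_j-h_j\cdot r$. Hence
\[
\rho_j=\tfrac12(\mathbf 1+h_j)\cdot q-\beta=R\xi_j-\tfrac12h_j\cdot r.
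\]
By the Cauchy--Schwarz inequality and orthogonality, $\sum_j|h_j\cdot r|\leqslant n\|r\|_2$. It follows that
\begin{equation}\label{had}
\sum_j\E\big[\xi_j\rho_j-(1-\xi_j)|\rho_j|\big]\geqslant\frac{(n-1)R}{4}-\frac n2\,\E\|r\|_2.
\end{equation}

It remains to bound the clipping error. We have $|r^t|=(|w^t|-\frac14)^+\leqslant(w^t)^2$. The $\eta_j$ are independent and centered, with $\E\eta_j^2=3/16$ and $\E\eta_j^4=21/256\leqslant3(3/16)^2$. Thus
\[
\E(w^t)^4\leqslant\Big(\frac{2R}{n}\Big)^4\cdot3\Big(\frac{3n}{16}\Big)^2=\frac{27R^4}{16n^2},
\qquad
\E\|r\|_2\leqslant\Big(\sum_t\E(w^t)^4\Big)^{1/2}\leqslant\frac{1.3\,R^2}{\sqrt n}.
\]
The right side of \eqref{had} is therefore at least $nR/8-0.65\sqrt n\,R^2=0.006\,n^{3/2}$. Lemma \ref{test} gives an excess of at least $(\ell/6)\cdot0.006\,n^{3/2}\geqslant10^{-3}\,\ell\,(T/6)^{3/2}$. \qed

\section{Upper Bound for Bounded Capacities}\label{appB}
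\subsection{Proof of Theorem \ref{cap}, Item 1}
Choose units so that $\ell=W=1$. By \eqref{stake}, $0\leqslant g_i\leqslant T$. The partial derivatives of $\Gamma^*$ on $\Pi$ are at most $\Lambda$ in absolute value, so those of $u_i(l_i,\cdot)$ are at most $2$. Each $g_i$ is thus $2\sqrt T$-Lipschitz for the Euclidean norm.

We use the following concentration inequality. It follows from the logarithmic Sobolev inequality for strongly log-concave measures and Herbst's argument \cite{BL,Ledoux}. If $\nu$ has density proportional to $\exp(-F(p)-\frac12\|p-p_0\|^2)$ on a convex body, with $F$ convex, then every $\kappa$-Lipschitz function $U$ with $\E_\nu U=0$ satisfies
\begin{equation}\label{herbst}
\E_\nu\, e^{sU}\leqslant e^{s^2\kappa^2/2}\qquad\text{for all }s\in\R.
\end{equation}

We balance the budget with a residual claimant, a standard device \cite{GL}. Let member $N$ play this role, and put $\N_0=\N\setminus\{N\}$, $v_0=v(\N_0)$ and $G_0=\sum_{i\in\N_0}g_i$. In this appendix $\tau=\sqrt{8T\ln N}$. Let $p_0$ be the center of $\Pi$, and let $\nu$ have density proportional to $\exp(-G_0/\tau-\frac12\|p-p_0\|^2)$ on $\Pi$. Since $\frac12\|p-p_0\|^2\leqslant T/8$, Lemma \ref{kv} and \textbf{P3} give
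\begin{equation}\label{mean}
\E_\nu G_0\leqslant v_0+\tfrac98\tau T.
\end{equation}

\emph{Claims.} For $i\in\N_0$, let
\[
m_i(dp)=\exp\big(-(G_0-g_i)/\tau-\tfrac12\|p-p_0\|^2\big)\,dp,
\]
which does not depend on $\Omega_i$. Define
\[
x_i=\sup_{h\leqslant g_i}\Psi_i(h),\qquad\Psi_i(h)=\frac{\int h\,e^{-h/\tau}\,dm_i}{\int e^{-h/\tau}\,dm_i},
\]
where $h$ ranges over bounded measurable functions on $\Pi$. Then $x_i\geqslant\Psi_i(g_i)=\E_\nu g_i\geqslant0$. Moreover $\Psi_i(h-\delta)=\Psi_i(h)-\delta$, so in the situation of \textbf{P4},
\begin{equation}\label{shift}
x_i'\geqslant x_i-\delta.
\end{equation}

We next show that the supremum adds little. For $h\leqslant g_i$, put $U=(g_i-\E_\nu g_i)/\tau$ and $V=(h-\E_\nu g_i)/\tau\leqslant U$. Then
\[
\Psi_i(h)-\E_\nu g_i=\tau\,\frac{\E_\nu[Ve^{U-V}]}{\E_\nu[e^{U-V}]},
\]
and the denominator is at least $1$. Where $U\leqslant1$, we have $Ve^{-V}\leqslant Ue^{-U}$, so $Ve^{U-V}\leqslant U$. Where $U>1$, we have $Ve^{U-V}\leqslant e^{U-1}$. For any $s\geqslant1$, both cases give $Ve^{U-V}\leqslant U+e^{s(U-1)}$.

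Take $s=2\ln N\geqslant1$, and apply \eqref{herbst} with $\kappa^2=4T/\tau^2=1/(2\ln N)$. The numerator is at most $e^{-s+s^2\kappa^2/2}=1/N$. Thus $x_i\leqslant\E_\nu g_i+\tau/N$, and \eqref{mean} yields
\begin{equation}\label{claims}
x(\N_0)\leqslant v_0+\tfrac{17}{8}\tau T.
\end{equation}

\emph{Bills.} Put $M=\frac{17}{8}\tau T+T$, so that $M\leqslant8T^{3/2}\sqrt{\ln N}$, and let $\gamma=v_0/(v_0+M)$. The bills are $b_i=c_i-z_i$, with
\[
z_i=\gamma x_i\quad(i\in\N_0),\qquad z_N=v(\N)-\gamma\,x(\N_0).
\]
They are balanced by construction.

\emph{Excess.} By \textbf{P1} and \textbf{P3}, $v(S)\leqslant v(\N)$ for all $S$, and $v_0\leqslant v(\N)\leqslant v_0+T$. From \eqref{claims},
\[
z_N\geqslant v_0-\gamma(v_0+M-T)=\gamma T\geqslant\gamma\,\E_\nu g_N.
\]
Hence $z_i\geqslant\gamma\,\E_\nu g_i\geqslant0$ for every member, which gives individual rationality. By \textbf{P2}, $z(S)\geqslant\gamma v(S)$. The excess is therefore at most $(1-\gamma)(v_0+T)\leqslant M$.

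\emph{Monotonicity.} The bill of member $N$ is $C(\N)$ minus terms that do not depend on $\Omega_N$. It cannot increase when $\Omega_N$ grows.

Let $i\in\N_0$ enlarge her declaration, with $\delta$ as in \textbf{P4}. We need $z_i'\geqslant z_i-\delta$, which is clear if $\delta\geqslant z_i$. Otherwise $\delta<\gamma x_i\leqslant\min(x_i,v_0)$, because $x_i\leqslant v_0+M$. The function $v\mapsto v/(v+M)$ is increasing. By \eqref{shift}, \textbf{P4} and Lemma \ref{alg} with $y=v_0+M$,
\[
z_i'\geqslant\frac{(x_i-\delta)(v_0-\delta)}{v_0+M-\delta}\geqslant z_i-\delta.
\]
This completes the proof. \qed

\begin{rem}
All the properties in item 1 are preserved by averaging rules. Averaging over the $N$ choices of residual claimant gives a rule that singles out no member.
\end{rem}

\begin{thebibliography}{99}
\bibitem{SDB} L. Sadoine, Z. De Gr\`eve and T. Brihaye, ``Valuing the electricity produced locally in renewable energy communities through noncooperative resources scheduling games,'' arXiv:2305.04085, 2023.
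\bibitem{Hupez} M. Hupez, J.-F. Toubeau, I. Atzeni, Z. De Gr\`eve and F. Vall\'ee, ``Pricing electricity in residential communities using game-theoretical billings,'' \emph{IEEE Trans. Smart Grid}, vol. 14, 2023.
\bibitem{Stegen} T. Stegen \emph{et al.}, ``Explicit reward mechanisms for local flexibility in renewable energy communities,'' arXiv:2601.05756, 2026.
\bibitem{Han} L. Han, T. Morstyn and M. McCulloch, ``Incentivizing prosumer coalitions with energy management using cooperative game theory,'' \emph{IEEE Trans. Power Syst.}, vol. 34, 2019.
\bibitem{Gonzalez} A. M. Gonz\'alez-Rueda, I. N\'u\~nez Lugilde, J. L. Crespo-Vazquez and T. Alskaif, ``A cooperative game-theoretic framework for real-time deviation settlement in local energy communities,'' arXiv:2611.03030, 2026.
\bibitem{AT} A. S. Alahmed and L. Tong, ``Resource sharing in energy communities: A cooperative game approach,'' arXiv:2311.18792, 2023.
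\bibitem{SS1} L. S. Shapley and M. Shubik, ``On market games,'' \emph{J. Econ. Theory}, vol. 1, 1969.
\bibitem{Young} H. P. Young, ``Monotonic solutions of cooperative games,'' \emph{Int. J. Game Theory}, vol. 14, 1985.
\bibitem{HC} D. Housman and L. Clark, ``Core and monotonic allocation methods,'' \emph{Int. J. Game Theory}, vol. 27, 1998.
\bibitem{Post} A. Postlewaite, ``Manipulation via endowments,'' \emph{Rev. Econ. Stud.}, vol. 46, 1979.
\bibitem{Huang} S. Huang, W. Mei, X. Yang and Z. Cao, ``Mechanism design in max-flows,'' arXiv:2502.08248, 2025.
\bibitem{WZ} M. H. Wooders and W. R. Zame, ``Large games: Fair and stable outcomes,'' \emph{J. Econ. Theory}, vol. 42, 1987.
\bibitem{SS2} L. S. Shapley and M. Shubik, ``Pure competition, coalitional power, and fair division,'' \emph{Int. Econ. Rev.}, vol. 10, 1969.
\bibitem{MT} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.
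\bibitem{GLL} S. Gopi, Y. T. Lee and D. Liu, ``Private convex optimization via exponential mechanism,'' in \emph{Proc. COLT}, 2022.
\bibitem{KV} A. T. Kalai and S. Vempala, ``Simulated annealing for convex optimization,'' \emph{Math. Oper. Res.}, vol. 31, 2006.
\bibitem{dKL} E. de Klerk and M. Laurent, ``Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing,'' \emph{Math. Oper. Res.}, vol. 43, 2018.
\bibitem{AE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol. 1, 1976.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol. 37, 1969.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, 2007.
\bibitem{BL} S. G. Bobkov and M. Ledoux, ``From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities,'' \emph{Geom. Funct. Anal.}, vol. 10, 2000.
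\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{GL} J. Green and J.-J. Laffont, \emph{Incentives in Public Decision-Making}. North-Holland, 1979.
\end{thebibliography}

\end{document}
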